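\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{asm}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathcal E}
\newcommand{\Z}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Domain Decomposition for a Discontinuous Galerkin Formulation with Independent Log-Normal Coefficients in the Plane: the Percolation Length Replaces the Mesh Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two level additive Schwarz methods for a weighted interior penalty discretization of a planar diffusion problem. The coefficient takes independent log-normal values $e^{\sigma g}$, $\sigma\ge1$, on hexagonal cells of the size $h$ of the fine mesh. Let $\xi=\sigma^{4/3+o(1)}$ be the associated percolation length. We prove that, once the interfaces of a regular partition have been moved by $O(\xi\log(1/h))$ cells, the nonoverlapping method with one coarse function per subdomain has, with high probability, a condition number $O(H/(\xi h))$, provided $H/h$ exceeds $\xi$ by a power of $\log(1/h)$. Strong disorder thus improves the constant coefficient bound $H/h$. No partition of the cells into subdomains of diameter at most $2H$, with a coarse space of comparable dimension, gives a better order. An overlap of the same width gives the classical bound $H/\delta$, uniformly in $\sigma$. In both methods the exponent $4/3$ in the width cannot be lowered. The main tool is a trace inequality on curves which follow the near-critical valleys of the coefficient.
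\end{abstract}

\section{Introduction}

The permeability of a porous medium is often modelled by a log-normal random field. When the variance is large, such a field cannot be described as a few inclusions in a uniform background. Conducting clusters occur at every level, and some of them cross any long straight interface. We ask how well a Schwarz method with a coarse space of the usual size can do in such a medium.

Graham, Lechner and Scheichl \cite{GLS} expressed the condition number of overlapping Schwarz methods through indicators for the partition and for the coarse basis. Ma, Bj{\o}rstad, Rahman and Xu \cite{MBRX} carried this approach over to the discontinuous Galerkin (DG) formulation of \cite{CYZ}, which also allows subdomains without overlap. Their nonoverlapping bound contains the factor
\begin{equation}\label{eq:old}
\Big(\max_{e}W_e\Big)\frac Hh ,
\end{equation}
where $W_e$ is the harmonic mean of the coefficient across a fine edge $e$ of the coarse skeleton. The factor $H/h$ is already present for a constant coefficient \cite{FK}. The authors of \cite{MBRX} left open whether the dependence on $W_e$ can be removed. They also computed with log-normal fields, for which they gave no estimate of their indicators.

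Bounds independent of the contrast can be obtained by adding local eigenfunctions to the coarse space; see \cite{GE,SDHNPS} for conforming elements and \cite{EMR,FLS} for DG methods. The coefficient then determines the dimension of the coarse space, and these works do not show that a fixed number of functions per subdomain suffices for a log-normal field. One may instead let the matrix entries guide the partition, as proposed in \cite{VSS}, and we take this route.

The relevant length is suggested by the critical path analysis of Ambegaokar, Halperin and Langer \cite{AHL}. It predicts that conductivities $e^{\sigma g}$ in the plane look homogeneous beyond about $\sigma^{4/3}$ cells, see \cite{WLBBHS}. The general theory of high contrast homogenization \cite{AKL} gives a length polynomial in the contrast, that is, exponential in $\sigma$. Moreover, homogenization does not control the values of a function on an interface one cell thick, which is what a nonoverlapping method requires.

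In the present work the domain consists of $n\times n$ hexagonal cells carrying the independent values $e^{\sigma g_x}$, with $g_x$ standard normal and $\sigma\ge1$. The fine mesh has the size of a cell. We measure lengths in cells, so that $H$ stands for $H/h$. Let $\xi(\sigma)=\sigma^{4/3+o(1)}$ be the correlation length of the percolation $\{g\ge1/\sigma\}$. The following statements hold with high probability.

For the nonoverlapping case, let $H$ be at least a large multiple of $\xi(\sigma)\log n$. We move the interfaces by $O(\xi(\sigma)\log n)$ cells and obtain, with one coarse function per subdomain and an absolute exponent $a$,
\begin{equation}\label{eq:i1}
\kappa\lesssim \frac{H}{\xi(\sigma)}+\log^a n .
\end{equation}
So in this model the factor $W_e$ in \eqref{eq:old} disappears, and the factor $H/h$ is divided by $\sigma^{4/3+o(1)}$. Conversely, if $H$ is at least a large multiple of $q\,\xi(\sigma)\log n$, then every partition of the cells into subdomains of diameter at most $2H$, with any coarse space of dimension at most $q(n/H)^2$, has
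\begin{equation}\label{eq:i2}
\kappa\gtrsim \frac{H}{q\,\xi(\sigma)} .
\end{equation}
For the overlapping case we keep the regular subdomains. If the overlap $\delta\le H/16$ is at least a large multiple of $\xi(\sigma)\log n$, then one coarse function per subdomain gives
\begin{equation}\label{eq:i3}
\kappa\lesssim H/\delta .
\end{equation}
Finally, suppose that the overlap, or the permitted displacement, is only $\delta=\sigma^{\vartheta}$ with $0<\vartheta<4/3$, and that $H/\delta$ and $n$ grow like powers of $\sigma$. Then the best method with boundedly many coarse functions per subdomain has
\begin{equation}\label{eq:i4}
\log\kappa=\sigma^{1-3\vartheta/4+o(1)} .
\end{equation}
The precise statements are in Section 4.

The central step is Lemma \ref{lem:block}. It constructs curves whose total conductance is bounded over a distance $\xi(\sigma)$ and on which a trace inequality holds with a constant polylogarithmic in $\sigma$. Two known ideas enter its proof. The first is the relation between minimal spanning trees and near-critical pivotal sites, used by Garban, Pete and Schramm \cite{GPS}. The second is the estimate of a quadratic form by the lengths and the congestion of a family of paths, as in support graph preconditioning \cite{BGHNT}. The deterministic part rests on the classical arguments of Caccioppoli and of Courant and Lebesgue.

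Section 2 describes the model and its discretization. In Section 3 we define the methods, bound their condition numbers by two indicators, and estimate the indicators. Section 4 contains the resulting theorems for log-normal coefficients.

\section{Problem Setting}

We write $A\lesssim B$ if $A\le CB$, and $A\approx B$ if also $B\lesssim A$. Unless stated otherwise, the positive constants $C$ and $c$ depend only on the penalty parameter $\eta$, which is fixed.

A \emph{site} $x\in\mathbb Z^2$ is identified with the point $x_1(1,0)+x_2(1/2,\sqrt3/2)$ of the triangular lattice, and $K_x$ is its hexagonal Voronoi cell. We write $x\sim y$ if $K_x$ and $K_y$ share a side. Distances and diameters refer to $|x|=\max(|x_1|,|x_2|)$. We set $Q(x,R)=\{y:|y-x|\le R\}$ and $Q(R)=Q(0,R)$. A \emph{path} is a sequence of distinct sites, each adjacent to the next, and a \emph{circuit} is a closed path. No lattice edge joins the interior of a circuit to its exterior. We use the self-duality of the lattice in two standard forms.
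\begin{itemize}
\item[(D1)] A set of sites in an annulus meets every path across the annulus if and only if it contains a circuit around the hole.
\item[(D2)] A set which separates two sites inside a box contains either a circuit surrounding exactly one of them, or a path which separates them and has both ends on the boundary of the box.
\end{itemize}

Let $\Lambda=\{1,\dots,n\}^2$, let $\partial\Lambda$ be the set of its sites with a neighbor outside $\Lambda$, and let $\Omega$ be the interior of $\bigcup_{x\in\Lambda}K_x$. We consider
\begin{equation}
-\nabla\cdot(\alpha\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
\end{equation}
with $\alpha=\alpha_x>0$ on $K_x$. In the log-normal model
\begin{equation}\label{eq:model}
\alpha_x=e^{\sigma g_x},\qquad \sigma\ge1,
\end{equation}
where the $g_x$, $x\in\mathbb Z^2$, are independent standard normal variables. The values outside $\Lambda$ serve only in the construction of the preconditioner, and may be sampled for that purpose.

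For $s\ge1$, let $\xi(s)$ be the least $R\ge1$ such that the set $\{g\ge1/s\}$ crosses an $R\times R$ box from left to right with probability at most $1/100$. For $0<s<1$ we put $\xi(s)=\xi(1)$. The function $\xi$ is nondecreasing, and by \cite{Kesten,SW}
\begin{equation}\label{eq:43}
\xi(s)=s^{4/3+o(1)}\qquad(s\to\infty).
\end{equation}

The mesh $\mathcal T_h$ divides each hexagon into six equilateral triangles, and $V^h$ is the space of discontinuous piecewise linear functions on it. On an interior edge $e$ of length $h_e$, with adjacent coefficients $\alpha_\pm$ and outer normals $\mathbf n_\pm$, let
\[
W_e=\frac{2\alpha_+\alpha_-}{\alpha_++\alpha_-},\qquad [v]=v_+\mathbf n_++v_-\mathbf n_-,\qquad \{\alpha\nabla v\}_w=\frac{W_e}2(\nabla v_++\nabla v_-).
\]
On $\partial\Omega$ these are $\alpha$, $v\mathbf n$ and $\alpha\nabla v$. As in \cite{CYZ,MBRX}, we seek $u_h\in V^h$ with $a_h(u_h,v)=\int_\Omega fv$ for all $v\in V^h$, where
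\begin{align*}
a_h(u,v)={}&\sum_\tau\int_\tau\alpha\nabla u\cdot\nabla v-\sum_e\int_e\big(\{\alpha\nabla u\}_w\cdot[v]+\{\alpha\nabla v\}_w\cdot[u]\big)\\
&+\eta\sum_e\frac{W_e}{h_e}\int_e[u]\cdot[v].
\end{align*}
We take $\eta$ above the coercivity threshold of \cite{CYZ}, which does not depend on $\alpha$. Then, uniformly in $\alpha$,
\begin{equation}\label{eq:coer}
a_h(v,v)\approx\|v\|^2:=\sum_\tau\int_\tau\alpha|\nabla v|^2+\sum_e\frac{W_e}{h_e}\int_e|[v]|^2 .
\end{equation}

Let $X$ be the space of functions on $\mathbb Z^2$ which vanish outside $\Lambda$. We identify it with the cellwise constant functions in $V^h$. With $w_{xy}=\min(\alpha_x,\alpha_y)$, set
\[
\E(u)=\sum_{x\sim y}w_{xy}\,(u(x)-u(y))^2,\qquad \E_\Lambda(u)=\E(u)+\sum_{x\in\partial\Lambda}\alpha_xu(x)^2,
\]
where the first sum runs over all lattice edges. We write $\E(u;A)$ for the sum over the edges with both ends in $A$. The next lemma reduces the analysis to $X$.

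\begin{lem}\label{lem:red}
For $u\in X$ we have $a_h(u,u)\approx\E_\Lambda(u)$. For $v\in V^h$, let $\bar v\in X$ consist of the cell averages of $v$, and let $v'=v-\bar v$. If the $B_i$ are disjoint sets of cells, then
\[
\E_\Lambda(\bar v)+\sum_ia_h(\one_{B_i}v',\one_{B_i}v')\lesssim a_h(v,v).
\]
\end{lem}
\begin{proof}
The first claim follows from \eqref{eq:coer}, since $w_{xy}\le W_e\le2w_{xy}$ on the side between $K_x$ and $K_y$. The terms of $\|v\|^2$ interior to $K_x$ equal $\alpha_x|v|_x^2$, where $|\cdot|_x$ is a seminorm which vanishes only on constants. Equivalence of norms on one cell gives $\int_{\partial K_x}|v'|^2\lesssim|v|_x^2$. Since $W_e\le2\alpha_x$ on $\partial K_x$, it follows that $\|\one_Bv'\|^2\lesssim\sum_{x\in B}\alpha_x|v|_x^2$ for every $B$. We apply this to each $B_i$, and to $B=\Lambda$ to bound $\bar v=v-v'$.
\end{proof}

\section{The Schwarz methods}

Throughout, $H$ is a power of two dividing $n$, $n\ge4H$, and $\delta$ is an integer with $1\le\delta\le H/16$. We divide $\Lambda$ into $N=(n/H)^2$ boxes $\Lambda_i$ of $H\times H$ sites, and set
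\[
\Lambda_i^\delta=\{x\in\Lambda:\dist(x,\Lambda_i)\le\delta\}.
\]
A \emph{$\delta$-decomposition} is a cover of $\Lambda$ by sets $B_i\subset\Lambda_i^\delta$. The overlapping method uses $B_i=\Lambda_i^\delta$. The nonoverlapping method uses disjoint sets $B_i$, which need not be connected.

For any cover $\{B_i\}$ of $\Lambda$, let $V_i\subset V^h$ consist of the functions which vanish on the cells outside $B_i$. Given a coarse space $V_0\subset V^h$, let $T_i$ be the $a_h$-orthogonal projection onto $V_i$, and let
\[
T=T_0+\sum_{i\ge1}T_i .
\]
We denote the condition number of $T$ by $\kappa(T)$.

Our coarse space depends on an intermediate length $\ell\le H/64$, which is a power of two. Let $\Z=2\ell\,\mathbb Z^2$, and for $z\in\Z$ let
\[
A_z=Q(z,2\ell)\setminus Q(z,\ell).
\]
Let $\theta_z$ minimize $\E$ among the functions equal to $1$ on $Q(z,\ell)$ and to $0$ outside $Q(z,2\ell)$. Then $0\le\theta_z\le1$ and $\sum_z\theta_z\ge1$, so that the functions $\phi_z=\theta_z/\sum_{z'}\theta_{z'}$ form a partition of unity. Let $\Z^\circ=\Z\cap[4\ell,n-4\ell]^2$. For $z\in\Z^\circ$, the function $\phi_z$ is supported in $\Lambda\setminus\partial\Lambda$. With $\lambda_p$ the bilinear hat functions of the grid $H\mathbb Z^2$, we define
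\begin{equation}\label{eq:V0}
V_0=\operatorname{span}\Big\{\sum_{z\in\Z^\circ}\lambda_p(z)\phi_z:\ p\in H\mathbb Z^2\cap(0,n)^2\Big\}\subset X .
\end{equation}
Its dimension is less than $N$, and its construction needs only Dirichlet problems on the annuli $A_z$.

\subsection{Analysis}

In this subsection $\alpha$ is an arbitrary positive coefficient. It enters through a \emph{circuit indicator} $\mu\ge1$ and a \emph{trace indicator} $\zeta$.

\begin{asm}\label{asm}
There is an integer $k\ge1$ such that, for every $z\in\Z$ with $\dist(z,\Lambda)\le10\ell$, the annulus $A_z$ contains circuits $\gamma_{z,1},\dots,\gamma_{z,k}$ and $\Gamma_{z,1},\dots,\Gamma_{z,k}$ around $Q(z,\ell)$ with the following properties.
\begin{itemize}
\item[(1)] No site lies on more than nine circuits of either family.
\item[(2)] For every $j$,
\[
\sum_{x\in\gamma_{z,j}}\alpha_x^{-1}\le\mu k,\qquad \max_{x\in\gamma_{z,j}}\alpha_x^{-1}\le\mu,\qquad \sum_{x\in\Gamma_{z,j}}\alpha_x\le\mu k .
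\]
\item[(3)] There is a site $o_z\in\gamma_{z,1}$ such that, for all $u$,
\[
\sum_{x\in\Gamma_{z,1}}\alpha_x\,(u(x)-u(o_z))^2\le\zeta\,\E(u;A_z).
\]
\end{itemize}
\end{asm}

Call $z,z'\in\Z$ \emph{neighbors} if they differ by $2\ell$ in one coordinate and agree in the other. For neighbors,
\begin{equation}\label{eq:meet}
\text{every circuit around the hole of $A_z$ meets every such circuit of $A_{z'}$.}
\end{equation}
Indeed, the two holes intersect, and each has a site outside the other circuit. So the two interiors are neither disjoint nor nested.

For a function $c$ on $\Z$, let $D(c)=\sum(c_z-c_{z'})^2$, the sum being over pairs of neighbors. Let $\Z_\Lambda=\{z\in\Z:\dist(z,\Lambda)\le2\ell\}$.

\begin{lem}\label{lem:frame}
{\rm(i)} Let $\{B_i\}$ be a $\delta$-decomposition and $\lambda\ge1$. Suppose that every $u\in X$ is a sum of functions $u_i\in V_i\cap X$, $i\ge0$, with $\sum_i\E_\Lambda(u_i)\le\lambda\E_\Lambda(u)$. Then $\kappa(T)\lesssim\lambda$.

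{\rm(ii)} Let $\{B_i\}$ be any cover, $V_0$ any coarse space, and $U\subset X$ a subspace with $\dim U>\dim V_0$. Suppose that $\sum_{i\ge1}\E_\Lambda(u_i)\ge\lambda\E_\Lambda(u)$ whenever $u=\sum_{i\ge1}u_i\in U$ with $u_i\in V_i\cap X$. Then $\kappa(T)\gtrsim\lambda$.
\end{lem}
\begin{proof}
We use the identity $a_h(T^{-1}v,v)=\min\sum_ia_h(v_i,v_i)$, where the minimum is over all splittings of $v$; see \cite[Chapter 2]{TW}.

(i) The subdomains can be given four colors so that local spaces of the same color are $a_h$-orthogonal. Hence $\lambda_{\max}(T)\le5$. We split $\bar v$ by the hypothesis, and $v'$ by assigning each cell to one subdomain containing it. Lemma \ref{lem:red} then gives $\lambda_{\min}(T)\gtrsim1/\lambda$.

(ii) Let $T'=T-T_0$. Taking cell averages in a splitting and using Lemma \ref{lem:red}, we get $a_h(T'^{-1}u,u)\gtrsim\lambda a_h(u,u)$ on $U$. So $T'$ has $\dim U$ eigenvalues below $C/\lambda$. The span of their eigenvectors contains a nonzero function which is $a_h$-orthogonal to $V_0$. Thus $\lambda_{\min}(T)\le C/\lambda$, while $\lambda_{\max}(T)\ge1$.
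\end{proof}

The next lemma replaces a function by one number for each point of $\Z$.

\begin{lem}\label{lem:values}
Let Assumption \ref{asm} hold. For every $d$ supported in $\Z_\Lambda$,
\begin{equation}\label{eq:syn}
\E\Big(\sum_zd_z\phi_z\Big)\lesssim\mu D(d).
\end{equation}
For every $u\in X$ there is a function $c$ supported in $\Z^\circ$ such that
\begin{align}
D(c)&\lesssim\mu\,\E(u),\label{eq:Dc}\\
\sum_{z\in\Z_\Lambda}\E(\phi_z(u-c_z))&\lesssim\mu^2\E(u),\label{eq:loc}\\
\sum_{z\in\Z_\Lambda}\sum_{x\in\Gamma_{z,1}}\alpha_x(u(x)-c_z)^2&\lesssim(\zeta+\mu^2k^2)\,\E(u).\label{eq:tr}
\end{align}
\end{lem}
\begin{proof}
Only points $z$ with $\dist(z,\Lambda)\le10\ell$ will occur. On an oriented edge, let $\nabla f$ be the difference and $\langle f\rangle$ the mean of the two values of $f$. Then $\nabla(ff')=\langle f\rangle\nabla f'+\langle f'\rangle\nabla f$. Let $\E_z$ be the part of $\E$ which comes from edges touching $Q(z,2\ell)$.

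Let $S_{z,j}$ consist of $\Gamma_{z,j}$ and its interior. The function $\one_{S_{z,j}}$ jumps only on edges touching $\Gamma_{z,j}$. Comparing $\theta_z$ with $k^{-1}\sum_j\one_{S_{z,j}}$ and using (1) and (2), we obtain
\begin{equation}\label{eq:cap}
\E(\theta_z)\lesssim k^{-2}\sum_j\sum_{x\in\Gamma_{z,j}}\alpha_x\le\mu .
\end{equation}
On each edge we have $|\nabla\phi_z|\lesssim\sum_{z'}|\nabla\theta_{z'}|$, and this sum has boundedly many nonzero terms. On an edge touching $Q(z,\ell)$ we write $\nabla\sum_{z'}d_{z'}\phi_{z'}=\sum_{z'}(d_{z'}-d_z)\nabla\phi_{z'}$. Together with \eqref{eq:cap} this gives \eqref{eq:syn}.

Next, put $m_z(f)=\sum w\,|\nabla\theta_z|^2\langle f^2\rangle$, the sum being over all edges. We claim that
\begin{equation}\label{eq:cacc}
m_z(f)\le4\E_z(f)\quad\text{if $f=0$ on $Q(z,\ell)$, or if $f=0$ outside $Q(z,2\ell)$.}
\end{equation}
In the first case $\theta_zf^2$ is supported in $A_z$, so the minimality of $\theta_z$ gives
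\[
0=\sum w\,\nabla\theta_z\nabla(\theta_zf^2)=m_z(f)+2\sum w\,\langle\theta_z\rangle\langle f\rangle\nabla\theta_z\nabla f .
\]
The Cauchy--Schwarz inequality yields \eqref{eq:cacc}. In the second case we use $1-\theta_z$ in place of $\theta_z$.

Given $u$, let $\gamma_z$ be the circuit among the $\gamma_{z,j}$ on whose edges $u$ has the least energy. By (1), this energy is at most $9\E_z(u)/k$. By (2), the sum of $1/w$ over the edges of $\gamma_z$ is at most $2\mu k$. Hence the oscillation $\omega_z$ of $u$ on $\gamma_z$ satisfies
\begin{equation}\label{eq:osc}
\omega_z^2\le18\mu\,\E_z(u).
\end{equation}
Let $\tilde c_z$ be a value of $u$ on $\gamma_z$. It is zero if $z\notin\Z_\Lambda$, and we extend $\tilde c$ by zero to $\Z$. By \eqref{eq:meet} and \eqref{eq:osc}, $D(\tilde c)\lesssim\mu\E(u)$. Put $c=\tilde c\,\one_{\Z^\circ}$. Each point outside $\Z^\circ$ is within a bounded number of steps of a point outside $\Z_\Lambda$, so that
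\begin{equation}\label{eq:reset}
\sum_z(c_z-\tilde c_z)^2\lesssim D(\tilde c)\lesssim\mu\,\E(u).
\end{equation}
This proves \eqref{eq:Dc}.

Let $f_0$ be the truncation of $u-\tilde c_z$ to $[-\omega_z,\omega_z]$. The remainder $u-\tilde c_z-f_0$ vanishes on $\gamma_z$. It is therefore a sum $f_1+f_2$, with $f_1$ supported in the interior of $\gamma_z$, $f_2$ supported in the exterior, and $\E_z(f_1)+\E_z(f_2)\le\E_z(u)$. We apply \eqref{eq:cacc} to $f_1$ and $f_2$, and \eqref{eq:cap} and \eqref{eq:osc} to $f_0$. This gives $m_z(u-\tilde c_z)\lesssim\mu^2\E_z(u)$. By the product rule,
\begin{align*}
\E(\phi_z(u-c_z))&\lesssim\E_z(u)+\sum_{|z'-z|\le4\ell}m_{z'}(u-c_z)\\
&\lesssim\sum_{|z'-z|\le4\ell}\big(\mu^2\E_{z'}(u)+\mu(\tilde c_{z'}-c_z)^2\big).
\end{align*}
Summing over $z$ and using \eqref{eq:reset}, we get \eqref{eq:loc}.

Finally, the squared oscillation of $u$ on $\gamma_{z,1}$ is at most $2\mu k\E_z(u)$, and $\gamma_{z,1}$ meets $\gamma_{z'}$ for a neighbor $z'$. Hence $\sum_z(u(o_z)-c_z)^2\lesssim\mu k\E(u)$. With (3) and the last bound in (2), this proves \eqref{eq:tr}.
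\end{proof}

Both methods use the same coarse function. We assign each $z\in\Z_\Lambda$ to a nearest box $\Lambda_i$, and so divide $\Z_\Lambda$ into sets $\Z_i$. Let $\mathcal S$ consist of the points of $\Z$ within $10\ell$ of a line of the coarse grid $H\mathbb Z^2$.

Given $u\in X$, we extend the function $c$ of Lemma \ref{lem:values} bilinearly. Let $c^0$ be its Cl\'ement interpolant on the coarse grid, which vanishes on the boundary of $[0,n]^2$ and outside it. The constant coefficient interpolation and boundary layer estimates \cite[Chapter 3]{TW} read
\[
D(c^0)+\frac{\ell^2}{H^2}\sum_z(c_z-c^0_z)^2\lesssim D(c),\qquad \sum_{z\in\mathcal S}f_z^2\lesssim\frac\ell H\sum_zf_z^2+\frac H\ell D(f).
\]
Put
\[
d=(c-c^0)\one_{\Z^\circ},\qquad u_0=\sum_{z\in\Z^\circ}c^0_z\phi_z=\sum_z(c_z-d_z)\phi_z\in V_0 .
\]
A point of $\Z_i\cap\Z^\circ$ with a neighbor outside this set belongs to $\mathcal S$. Taking $f=c-c^0$ above, and using \eqref{eq:Dc} and \eqref{eq:syn}, we therefore obtain
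\begin{equation}\label{eq:d}
\sum_{z\in\mathcal S}d_z^2+\sum_iD(d\,\one_{\Z_i})\lesssim\mu\frac H\ell\E(u),\qquad \E_\Lambda(u_0)\lesssim\mu^2\frac H\ell\E(u).
\end{equation}

\subsubsection{Nonoverlapping additive Schwarz method}

We let the interfaces follow the circuits $\Gamma_{z,1}$. Fix an order on $\Z_\Lambda$, and assign each $x\in\Lambda$ to the first $z$ with $x\in S_{z,1}$. Let $B_i$ consist of the sites assigned to points of $\Z_i$. Since $Q(z,\ell)\subset S_{z,1}\subset Q(z,2\ell)$, this is a nonoverlapping $\delta$-decomposition whenever $4\ell\le\delta$.

\begin{thm}\label{thm:non}
Let Assumption \ref{asm} hold, and let $4\ell\le\delta$. For this partition and the coarse space \eqref{eq:V0},
\[
\kappa(T)\lesssim\mu^2\frac{kH}{\ell}+\mu^2k^2+\zeta .
\]
\end{thm}
\begin{proof}
Let $u\in X$, $v=u-u_0$ and $u_i=\one_{B_i}v$. Consider an edge $xy$ between two subdomains. Its ends are assigned to points $z$ and $z'$, where $z$ comes first, say. Then $x\in S_{z,1}$ and $y\notin S_{z,1}$, so $x\in\Gamma_{z,1}$. Also $|z-z'|\le4\ell+1$, and $z,z'$ lie in different sets $\Z_i$. So $z$ belongs to the set $\mathcal S'$ of points of $\Z_\Lambda$ within $5\ell$ of a coarse grid line. Since
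\[
w_{xy}\,(v(x)^2+v(y)^2)\le3\alpha_xv(x)^2+2w_{xy}(v(x)-v(y))^2,
\]
we have
\[
\sum_{i\ge1}\E_\Lambda(u_i)\lesssim\E_\Lambda(v)+\sum_{z\in\mathcal S'}\sum_{x\in\Gamma_{z,1}}\alpha_xv(x)^2=I_1+I_2 .
\]
By \eqref{eq:d}, $I_1\lesssim\mu^2(H/\ell)\E_\Lambda(u)$.

For $I_2$ we write $v=(u-c_z)+(c_z-u_0)$. On $\Gamma_{z,1}$, each value of $u_0$ is a convex combination of the numbers $c_{z'}-d_{z'}$ with $|z'-z|\le4\ell$, and these points $z'$ lie in $\mathcal S$. Hence \eqref{eq:tr} and (2) give
\[
I_2\lesssim(\zeta+\mu^2k^2)\E(u)+\mu k\Big(D(c)+\sum_{z\in\mathcal S}d_z^2\Big).
\]
The theorem now follows from \eqref{eq:Dc}, \eqref{eq:d} and Lemma \ref{lem:frame}(i).
\end{proof}

The conducting circuits also limit what any partition can achieve.

\begin{thm}\label{thm:low}
There is a constant $c_0>0$ with the following property. Let Assumption \ref{asm} hold, let $\{B_i\}$ be any partition of $\Lambda$ into sets of diameter at most $2H$, and let $V_0\subset V^h$ be any space with $\dim V_0\le c_0NH/\ell$. Then $\kappa(T)\gtrsim k/\mu^2$.
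\end{thm}
\begin{proof}
Call a point $z\in\Z\cap[8\ell,n-8\ell]^2$ \emph{cut} if none of the circuits $\gamma_{z,j}$ lies in a single subdomain. Suppose that $H/\ell+1$ consecutive points of a row are not cut. By \eqref{eq:meet}, one subdomain then contains a circuit of each of them, and so has diameter greater than $2H$. This is excluded, so there are at least $c(n/\ell)(n/H)=cNH/\ell$ cut points. We keep a fixed fraction of them, at mutual distance at least $14\ell$.

For each remaining $z$, let $\psi_z=\sum_{|z'-z|\le4\ell}\phi_{z'}$. This function equals $1$ on $A_z$, and $\E_\Lambda(\psi_z)\lesssim\mu$ by \eqref{eq:syn}. Every $\gamma_{z,j}$ contains an edge between two subdomains. By (1) and (2), the weights of these edges add up to at least $k/(9\mu)$. Thus $u=\sum_zt_z\psi_z$ satisfies
\[
\sum_i\E_\Lambda(\one_{B_i}u)\gtrsim\frac k\mu\sum_zt_z^2\gtrsim\frac k{\mu^2}\E_\Lambda(u).
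\]
The splitting of $u$ into local functions is unique, so Lemma \ref{lem:frame}(ii) applies to the span of the $\psi_z$.
\end{proof}

\subsubsection{Overlapping additive Schwarz method}

With overlap the trace indicator is not needed.

\begin{thm}\label{thm:over}
Let Assumption \ref{asm} hold, and let $4\ell\le\delta$. For $B_i=\Lambda_i^\delta$ and the coarse space \eqref{eq:V0}, we have $\kappa(T)\lesssim\mu^2H/\ell$.
\end{thm}
\begin{proof}
For $u\in X$ and $i\ge1$, let
\[
u_i=\sum_{z\in\Z_i}\phi_z(u-c_z)+\sum_{z\in\Z_i}d_z\phi_z .
\]
Then $\sum_{i\ge0}u_i=u$. Since $c$ and $d$ vanish outside $\Z^\circ$, the function $u_i$ is supported in $\Lambda_i^\delta$, and $\sum_iu_i^2\le u^2$ on $\partial\Lambda$. The supports of the $\phi_z$ have bounded overlap. So \eqref{eq:loc}, \eqref{eq:syn} and \eqref{eq:d} give $\sum_{i\ge0}\E_\Lambda(u_i)\lesssim\mu^2(H/\ell)\E_\Lambda(u)$, and we apply Lemma \ref{lem:frame}(i).
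\end{proof}

\subsection{Pivotal sites}

From now on $\alpha$ is given by \eqref{eq:model}. Let $\pi_4(R)$ be the probability that $Q(R)\setminus\{0\}$ is crossed by four disjoint paths, called arms, which lie alternately in $\{g\ge0\}$ and $\{g\le0\}$. We put $\pi_4(0)=1$.

We need the following known facts, valid for all $s\ge1$. They are collected in \cite[Section 2.2]{BKN}; see also \cite{Kesten,Nolin}. The shape of the boxes and the threshold in the definition of $\xi$ affect only the constants. By symmetry, the facts hold for $-g$ as well.
\begin{itemize}
\item[(P1)] For $R\le\xi(s)$, the set $\{g\ge1/s\}$ crosses an $mR\times R$ box in the long direction with probability at least $c(m)>0$.
\item[(P2)] The probability that $\{g\ge1/s\}$ contains a path of diameter at least $R$ which meets $Q(R)$ is at most $Ce^{-cR/\xi(s)}$.
\item[(P3)] Let $0\le R_1<R_2\le\xi(s)$. The probability that $Q(R_2)\setminus Q(R_1)$ is crossed by four disjoint arms lying alternately in $\{g\ge-1/s\}$ and $\{g\le1/s\}$ is at most $C\pi_4(R_2)/\pi_4(R_1)$.
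\item[(P4)] We have $\xi(s)^2\pi_4(\xi(s))\approx s$, and $\pi_4(R_2)/\pi_4(R_1)\gtrsim(R_1/R_2)^{2-c}$ for $1\le R_1\le R_2$.
\end{itemize}
In (P3) the two sets overlap. This form of near-critical stability goes back to \cite[Lemma 6.3]{DSV}; see also \cite[Proposition 1.3]{GPS}. By (P4), there is an exponent $b\ge1$ such that
\begin{equation}\label{eq:reg}
\xi(s)\lesssim(s/t)^b\,\xi(t)\quad(0<t\le s),\qquad s\lesssim\xi(s)^2 .
\end{equation}

For $t>0$, call a site $y$ \emph{$t$-pivotal to distance $R$} if $|g_y|\le1/t$ and $Q(y,R)\setminus\{y\}$ is crossed by four disjoint arms lying alternately in $\{g\ge-1/t\}$ and $\{g\le1/t\}$. The property persists when $t$ or $R$ decreases. By (P3) and (P4), and trivially for $t<1$,
\begin{equation}\label{eq:one}
\mathbb P\big(y\text{ is $t$-pivotal to distance }\xi(t)\big)\lesssim\xi(t)^{-2}.
\end{equation}

We also need to know that pivotal sites do not accumulate. Let $Y(z,t)$ be the number of sites $y$ with $0<|y-z|\le\xi(t)$ which are $t$-pivotal to distance $|y-z|$. We bound its moments by a sum over trees, a usual device in percolation.

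\begin{lem}\label{lem:count}
For all $z$ and all $t,\lambda>0$, we have $\mathbb P(Y(z,t)\ge\lambda)\le C\exp(-c\lambda^{1/5})$.
\end{lem}
\begin{proof}
For $t<1$ the variable $Y=Y(z,t)$ is bounded, so let $t\ge1$. Fix distinct sites $y_1,\dots,y_m$ in $Q(z,\xi(t))\setminus\{z\}$. We build a minimal spanning tree on $z,y_1,\dots,y_m$ by starting from single points and repeatedly joining two closest clusters.

Let $G$ be a cluster which occurs in this process and does not contain $z$. There are at most $2m$ such clusters. Let $R_G^-$ be the length of the edge which created $G$, with $R_G^-=1$ for a single point. Let $R_G^+$ be the length of the edge which joins $G$ to another cluster. Then $R_G^+$ is the distance from $G$ to the remaining points, so that $R_G^-\le R_G^+\le\dist(G,z)\le\xi(t)$. Also $G$ has diameter at most $(m-1)R_G^-$. Choose $y_G\in G$ and consider the annulus
\[
\{x:\ 2mR_G^-<|x-y_G|<R_G^+/2\}.
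\]

These annuli contain none of the $y_i$, and they are disjoint. Indeed, if $G$ and $G'$ are disjoint, then $|y_G-y_{G'}|\ge\max(R^+_G,R^+_{G'})$. If $G'\subsetneq G$, then $R^+_{G'}\le R^-_G$, and the annulus of $G'$ lies in the hole of that of $G$.

If all the $y_i$ are counted in $Y$, then the arms of $y_G$ cross the annulus of $G$. By (P3) and (P4), this crossing has probability at most $Cm^2\pi_4(R_G^+)/\pi_4(R_G^-)$. When the annulus is empty, the bound is at least one by (P4). In the product over $G$, each edge $e$ of the tree contributes exactly one factor $\pi_4(|e|)$. For if neither of the clusters it joins contains $z$, it occurs twice in the numerator and once in the denominator, and otherwise it occurs once in the numerator. By independence, all the $y_i$ are counted with probability at most
\[
(Cm^4/t)^m\prod_e\pi_4(|e|).
\]

There are $(m+1)^{m-1}$ labelled trees, and $\sum_{0<|y|\le\xi(t)}\pi_4(|y|)\lesssim t$ by (P4). Summing over the positions of the points, leaves first, we get
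\[
\mathbb E\,[Y(Y-1)\cdots(Y-m+1)]\le(Cm^5)^m .
\]
Thus $\mathbb P(Y\ge\lambda)\le(2Cm^5/\lambda)^m$ for $\lambda\ge2m$, and we choose $m=\lfloor c\lambda^{1/5}\rfloor$.
\end{proof}

\subsection{Upper bounds for the indicators}

We first work in a single annulus of size comparable to $\xi(s)$. The main case is $s=\sigma$. Smaller values of $s$ will serve for narrow overlaps. We fix the exponent $a=4b+10$.

\begin{lem}\label{lem:block}
For every $\varepsilon>0$ there are an integer $C_1\ge1$ and a constant $C_2$ with the following property. Let $1\le s\le\sigma$ and $r=6C_1\xi(s)$. With probability at least $1-\varepsilon$, the annulus $Q(2r)\setminus Q(r)$ contains circuits $\Gamma$ and $\gamma$ around $Q(r)$ such that
\begin{equation}\label{eq:G1}
\sum_{x\in\Gamma}\alpha_x\le C_2e^{\sigma/s},\qquad \sum_{x\in\gamma}\alpha_x^{-1}\le C_2e^{\sigma/s},
\end{equation}
and, for all $o\in\gamma$ and all $u$,
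\begin{equation}\label{eq:G2}
\sum_{x\in\Gamma}\alpha_x(u(x)-u(o))^2\le C_2e^{2\sigma/s}\log^a(2s)\,\E(u;Q(4r)).
\end{equation}
\end{lem}
\begin{proof}
In this proof the constants may depend on $\varepsilon$.

\emph{Step 1. Three likely events.} Let $M$ be the number of sites in $Q(6r)$, and let $L=2\log M$. Then $5\le L\lesssim\log(2s)$. By a dyadic number we mean $2^j$ with $j\in\mathbb Z$. Consider the following events.
\begin{itemize}
\item[(E1)] Neither $\{g\ge1/s\}$ nor $\{g\le-1/s\}$ contains a path of diameter at least $r/6$ which meets $Q(6r)$.
\item[(E2)] For every dyadic $t\le s$, each path in $\{g\le-1/t\}$ which meets $Q(6r)$ has diameter at most $C_3L\xi(t)$.
\item[(E3)] For every dyadic $t\le s$ and every $z\in Q(6r)$, we have $Y(z,t)\le C_3L^5$.
\end{itemize}
By (P2), the event (E1) fails with probability at most $Ce^{-cC_1}$, with absolute constants. This fixes $C_1$. In (E2) the values $t<1$ are covered by $t=1$, and in (E3) they are trivial. There remain at most $CM^2$ pairs $(z,t)$, by \eqref{eq:reg}. So (P2), Lemma \ref{lem:count} and a union bound allow us to fix $C_3$ such that all three events hold with probability at least $1-\varepsilon/2$. We assume from now on that they hold.

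\emph{Step 2. The circuits.} Let $U=Q(5r/3)\setminus Q(4r/3)$. Put $g'=g$ on $U$ and $g'=g+2/s$ elsewhere. We go through the sites of $Q(3r)\setminus Q(r/3)$ in decreasing order of $g'$, and delete a site whenever the remaining sites still contain a circuit around $Q(r/3)$. What is left is a circuit $\Gamma$.

By (E1) and (D1), the annulus $U$ contains a circuit around its hole on which $g\le1/s$. Hence all sites with $g'>1/s$ are deleted. So $g\le1/s$ on $\Gamma$, and $g\le-1/s$ on $\Gamma\setminus U$. If $\Gamma$ were not contained in $Q(2r)\setminus Q(r)$, then $\Gamma\setminus U$ would contain a path of diameter at least $r/3$, contrary to (E1). Thus $\Gamma$ lies in the required annulus. The same construction for $-g$ gives $\gamma$, on which $g\ge-1/s$.

Let $x\in\Gamma$. Since $x$ was not deleted, (D1) provides a path $\omega_x$ across $Q(3r)\setminus Q(r/3)$ which consists of $x$ and of sites deleted earlier. Therefore
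\begin{equation}\label{eq:omega}
g\ge g_x-2/s\quad\text{on }\omega_x .
\end{equation}
The path $\omega_x$ crosses $\Gamma$ at $x$ and meets it nowhere else. Together they give four alternating arms, and so
\begin{equation}\label{eq:piv}
x\text{ is $t$-pivotal to distance $r/2$ whenever }1/t\ge|g_x|+2/s .
\end{equation}

\emph{Step 3. Proof of \eqref{eq:G1}.} For $j\ge1$ let $t_j=s/(j+2)$. By \eqref{eq:piv}, a site of $\Gamma$ with $1-j<sg_x\le2-j$ is $t_j$-pivotal to distance $\xi(t_j)$. Let $N_j$ be the number of sites in $Q(2r)$ with the latter property. By \eqref{eq:one} and \eqref{eq:reg},
\[
\mathbb EN_j\lesssim r^2/\xi(t_j)^2\lesssim j^{2b}.
\]
Since $sg_x\le1$ on $\Gamma$ and $\sigma\ge s$,
\[
\sum_{x\in\Gamma}\alpha_x\le e^{\sigma/s}\sum_{x\in\Gamma}e^{sg_x-1}\le e^{\sigma/s}\sum_{j\ge1}e^{1-j}N_j .
\]
The last sum has bounded expectation, and the same argument applies to $\gamma$. By Markov's inequality, \eqref{eq:G1} holds for large $C_2$ outside an event of probability $\varepsilon/2$.

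\emph{Step 4. Paths from $\Gamma$ to $o$.} Fix $o\in\gamma$, and let $x\in\Gamma\setminus\{o\}$. The path $\omega_x$ meets $\gamma$, and $g_x\le1/s$. So, by \eqref{eq:omega}, the sites $x$ and $o$ are joined in $Q(3r)$ by a path on which $g\ge g_x-2/s$.

We improve this path by a second deletion. Put $g''=g$ on $Q(3r)$ and $g''=g-|g_x|-3/s$ elsewhere. We go through $Q(5r)\setminus\{x,o\}$ in increasing order of $g''$, and delete a site whenever $x$ and $o$ remain connected. What is left is a path $P_x$ on which
\begin{equation}\label{eq:Px}
g\ge g''\ge g_x-2/s .
\end{equation}
In particular $g\ge1/s$ on $P_x\setminus Q(3r)$, and (E1) shows that $P_x\subset Q(4r)$.

Call $y\in P_x$ \emph{light for $x$} if $g_y\le g_x+L/s$. Let $t_x$ be the largest dyadic number with
\[
1/t_x\ge|g_x|+2L/s .
\]
Let $y\ne x,o$ be light for $x$. Together with the sites deleted before it, $y$ separates $x$ from $o$ in $Q(5r)$. Let $\Sigma_y$ be the separating circuit or path given by (D2). It meets $P_x$ exactly at $y$, and $g''\le g_y$ on $\Sigma_y$. Consequently, on $\Sigma_y$,
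\[
g\le g_x+|g_x|+(L+3)/s\le2L/s .
\]
Either $\Sigma_y$ surrounds one of $x$ and $o$, or both its ends lie on the boundary of $Q(5r)$. In both cases $P_x$ and $\Sigma_y$ give four alternating arms, and
\begin{equation}\label{eq:ypiv}
y\text{ is $t_x$-pivotal to distance }\min(|y-x|,|y-o|,r/2).
\end{equation}

\emph{Step 5. Light sites are near $x$.} We claim that
\begin{equation}\label{eq:near}
|y-x|\lesssim L^b\xi(t_x)\quad\text{whenever $y$ is light for $x$.}
\end{equation}
We always have $|y-x|\le6r$. If $|g_x|\le2L/s$, then $t_x\ge s/(8L)$, and the claim follows from \eqref{eq:reg}.

Otherwise $g_x<-2L/s$. Then $o$ is not light for $x$, and we may assume $y\ne x$. On $\Sigma_y\cap Q(3r)$ we have
\[
g\le g_y\le g_x/2\le-1/(8t_x).
\]
As $8t_x\le s$, the event (E2) shows that paths in $\Sigma_y\cap Q(3r)$ have diameter at most $R=C_3L\xi(8t_x)\lesssim L\xi(t_x)$. If $R\ge r/2$, the claim is clear, so let $R<r/2$. The connected set $\Sigma_y$ meets $Q(2r)$, because it separates two sites of this box. Hence it cannot leave $Q(3r)$, and it is a circuit of diameter at most $R$. It does not meet $\gamma$, since $g_x/2<-1/s$, and it is too small to surround $\gamma$. So it does not surround $o$. It therefore surrounds $x$, and $|y-x|\le R$. This proves \eqref{eq:near}.

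\emph{Step 6. Counting.} Let $t\le s$ be dyadic, and let $F\subset Q(6r)$ have at most two sites. Consider a box of radius $CL^b\xi(t)$. We claim that it contains at most $CL^{2b+5}$ sites $y\in Q(6r)$ which are $t$-pivotal to distance $\min(\xi(t),\dist(y,F))$. To see this, add $CL^{2b}$ sites of $Q(6r)$ to $F$, so that every such $y$ is within $\xi(t)$ of the enlarged set. If $y$ is not in that set, then it is counted in $Y(z,t)$, where $z$ is the nearest site of the set. The claim follows from (E3).

We apply this twice, noting that $\xi(t_x)\le r/2$. First, by \eqref{eq:ypiv} and \eqref{eq:near}, with $F=\{x,o\}$, each $x$ has at most $J$ light sites, where $J\lesssim L^{2b+5}$. Second, fix $y$ and consider the sites $x\in\Gamma$ for which $y$ is light. By \eqref{eq:Px} they satisfy $|g_x-g_y|\le L/s$, so $t_x$ takes at most three values. For each value we use \eqref{eq:piv} and \eqref{eq:near}, with $F$ empty. After increasing the constant in $J$, each $y$ is light for at most $J$ sites $x$.

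\emph{Step 7. Proof of \eqref{eq:G2}.} Call an edge of $P_x$ light if one of its ends is light for $x$, and heavy otherwise. By \eqref{eq:Px}, every edge of $P_x$ has $\alpha_x\le e^{2\sigma/s}w$. A heavy edge has $\alpha_x\le e^{-L}w=M^{-2}w$, because $\sigma\ge s$. The path has at most $2J$ light edges and at most $M$ edges in all. By the Cauchy--Schwarz inequality,
\[
\alpha_x(u(x)-u(o))^2\le4Je^{2\sigma/s}\sum_{\text{light}}w|\nabla u|^2+\frac2M\sum_{\text{heavy}}w|\nabla u|^2 .
\]
A given edge is light for at most $2J$ sites $x$, and heavy for at most $M$. Summation over $x\in\Gamma$ gives \eqref{eq:G2} with the constant $8J^2e^{2\sigma/s}+2$, and $J^2\lesssim\log^a(2s)$.
\end{proof}

We now join these small circuits into large ones by a block argument.

\begin{thm}\label{thm:ind}
Let $1\le s\le\sigma$. With probability at least $1-Cn^2e^{-c\ell/\xi(s)}$, Assumption \ref{asm} holds with
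\[
k\approx\frac{\ell}{\xi(s)},\qquad \mu\lesssim e^{\sigma/s},\qquad \zeta\lesssim e^{2\sigma/s}\big(k^2+\log^a(2s)\big).
\]
\end{thm}
\begin{proof}
We use Lemma \ref{lem:block} with $\varepsilon=32^{-50}$. We may assume $\ell\ge100r$, since otherwise the statement is empty for large $C$. Call $p\in2r\mathbb Z^2$ a \emph{block}. It is \emph{good} if the conclusion of the lemma holds around $p$, with circuits $\Gamma^p$ and $\gamma^p$. This event depends only on $g$ in $Q(p,4r)$. So the blocks fall into $25$ classes, within each of which these events are independent.

Fix $z$, and consider the ring of blocks with $Q(p,4r)\subset A_z$. A $*$-path of blocks is one which may use diagonal steps. Every $*$-path across the ring has at least $m=\lfloor\ell/(4r)\rfloor$ blocks, and the ring has at most $Cm^2$ blocks. The probability that some $*$-path of $m$ blocks in the ring has at least $m/2$ bad blocks is at most
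\[
Cm^2\,8^m\,2^m\,\varepsilon^{m/50}=Cm^22^{-m}.
\]
We exclude this event for all the relevant points $z$, of which there are at most $Cn^2$.

For a block $p$, let $i(p)$ be the least number of good blocks on a $*$-path from the inner side of the ring to $p$, the block $p$ included. For each $1\le i\le m/2$, the good blocks with $i(p)=i$ meet every $*$-path across the ring. By planar duality they contain a circuit around the hole without diagonal steps. These circuits of blocks are disjoint. So $k=\lfloor m/4\rfloor$ of them, say $\mathcal C_1,\dots,\mathcal C_k$, have at most $Ck$ blocks each.

By \eqref{eq:meet}, with $r$ in place of $\ell$, the circuits $\gamma^p$ of consecutive blocks of $\mathcal C_j$ intersect. Following them from one intersection to the next gives a closed curve homotopic to $\mathcal C_j$ in $A_z$. So $\bigcup_{p\in\mathcal C_j}\gamma^p$ contains a circuit $\gamma_{z,j}$ around $Q(z,\ell)$. In the same way $\bigcup_{p\in\mathcal C_j}\Gamma^p$ contains a circuit $\Gamma_{z,j}$. A site lies in at most nine boxes $Q(p,2r)$, which gives (1). Property (2) follows from \eqref{eq:G1}.

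For (3), choose $o_z\in\gamma_{z,1}$, and $o^p\in\gamma^p$ for $p\in\mathcal C_1$. These sites lie in the connected set $\bigcup_{p\in\mathcal C_1}\gamma^p$, so that
\[
(u(o^p)-u(o_z))^2\lesssim ke^{\sigma/s}\E(u;A_z).
\]
We insert $u(o^p)$ in the sum over $\Gamma^p$, use \eqref{eq:G1} and \eqref{eq:G2}, and add over the at most $Ck$ blocks of $\mathcal C_1$. The boxes $Q(p,4r)$ have bounded overlap, and the bound for $\zeta$ follows.
\end{proof}

\begin{rem}
The proof is constructive. The circuits $\Gamma^p$ and $\gamma^p$ are found by sorting and by connectivity tests, and \eqref{eq:G2} is an inequality between two local quadratic forms which can be checked directly. The interfaces are then assembled from short circuits of good blocks. The overlapping method requires none of this.
\end{rem}

\section{Condition Numbers in Log-Normal Media}

We can now state the main results. The coefficient is given by \eqref{eq:model}, and $n$, $H$ and $\delta$ are as at the beginning of Section 3. In the first two theorems, $C_0$ is a sufficiently large constant.

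\begin{thm}[Nonoverlapping method]\label{thm:A}
{\rm(i)} Let $1\le s\le\sigma$ and $\delta\ge C_0\xi(s)\log n$. With probability at least $1-1/n$, there are a nonoverlapping $\delta$-decomposition and a coarse space of the form \eqref{eq:V0}, of dimension less than $N$, such that
\[
\kappa(T)\lesssim e^{2\sigma/s}\Big(\frac H{\xi(s)}+\log^an\Big).
\]
For $s=\sigma$ this is the bound \eqref{eq:i1}.

{\rm(ii)} Let $q\ge1$ and $H\ge C_0\,q\,\xi(\sigma)\log n$. With probability at least $1-1/n$, every partition of $\Lambda$ into sets of diameter at most $2H$, and every $V_0\subset V^h$ with $\dim V_0\le qN$, satisfy
\[
\kappa(T)\gtrsim\frac H{q\,\xi(\sigma)} .
\]
\end{thm}
\begin{proof}
(i) Let $\ell$ be the largest power of two with $4\ell\le C_0\xi(s)\log n$. For large $C_0$, the event of Theorem \ref{thm:ind} has probability at least $1-1/n$. On this event $k\approx\log n$ and $k/\ell\approx1/\xi(s)$. Also $\log(2s)\lesssim\log n$ by \eqref{eq:reg}. The bound follows from Theorem \ref{thm:non}.

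(ii) Let $\ell$ be the largest power of two with $\ell\le\min(c_0,1/64)H/q$. We apply Theorem \ref{thm:ind} with $s=\sigma$, so that $\mu\lesssim1$ and $k\approx H/(q\xi(\sigma))$, and then Theorem \ref{thm:low}.
\end{proof}

\begin{thm}[Overlapping method]\label{thm:B}
Let $1\le s\le\sigma$ and $\delta\ge C_0\xi(s)\log n$. Let $B_i=\Lambda_i^\delta$, and let $V_0$ be given by \eqref{eq:V0}, where $\ell$ is the largest power of two with $4\ell\le\delta$. With probability at least $1-1/n$,
\[
\kappa(T)\lesssim e^{2\sigma/s}\,H/\delta .
\]
For $s=\sigma$ this is the bound \eqref{eq:i3}.
\end{thm}
\begin{proof}
This follows from Theorems \ref{thm:ind} and \ref{thm:over}.
\end{proof}

The next theorem shows that the width in these results cannot be reduced by a power of $\sigma$. It allows overlap, displaced interfaces, or both.

\begin{thm}\label{thm:C}
Let $s\ge1$ and $\delta\le\xi(s)$. With probability at least $1-e^{-cNH/\delta}$, every $\delta$-decomposition and every $V_0\subset V^h$ with $\dim V_0\le cNH/\delta$ satisfy
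\[
\kappa(T)\gtrsim\delta^{-4}e^{2\sigma/s}.
\]
\end{thm}
\begin{proof}
Consider the points $p\in H\mathbb Z\times10\delta\mathbb Z$ in $[10\delta,n-10\delta]^2$. Their number is at least $cNH/\delta$. The boxes $Q(p,4\delta)$ lie in $\Lambda\setminus\partial\Lambda$, and no edge joins two of them.

Call $p$ \emph{active} if two conditions hold. First, $\{g\ge1/s\}$ contains a path $P$ across $Q(p,2\delta)$ from left to right. Second, $\{g\le-1/s\}$ contains a circuit around the hole of $Q(p,4\delta)\setminus Q(p,3\delta)$. The two conditions concern disjoint sets of sites. By (P1) and Harris' inequality, $p$ is active with probability at least $c$, independently of the other points. By Chernoff's bound, after decreasing $c$, there are more than $cNH/\delta$ active points with the stated probability.

For an active $p$, let $\psi_p$ equal $1$ on and inside the circuit, and $0$ elsewhere. Then $\E_\Lambda(\psi_p)\lesssim\delta^2e^{-\sigma/s}$. Let $u=\sum_pt_p\psi_p=\sum_{i\ge1}u_i$ with $u_i\in V_i\cap X$. The left end $x$ of $P$ lies in at most four subdomains, and none of these contains the right end. Since $u(x)=t_p$ and $P$ has at most $C\delta^2$ edges,
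\[
\sum_i\E(u_i;P)\gtrsim\delta^{-2}e^{\sigma/s}\sum_iu_i(x)^2\gtrsim\delta^{-2}e^{\sigma/s}t_p^2 .
\]
We sum over $p$ and apply Lemma \ref{lem:frame}(ii).
\end{proof}

\begin{rem}
The regular partition $B_i=\Lambda_i$ is a $1$-decomposition. For this partition, Theorem \ref{thm:C} with $s=\delta=1$ gives $\kappa(T)\gtrsim e^{2\sigma}$ with high probability, for every coarse space with at most $cH$ functions per subdomain. So with a small coarse space the dependence on the contrast in \eqref{eq:old} cannot be removed unless the interfaces are moved.
\end{rem}

\begin{cor}\label{cor}
Fix $q\ge1$ and $0<\vartheta<\vartheta'$. Let $\sigma\to\infty$ with $\delta=\sigma^{\vartheta+o(1)}$, $H=\sigma^{\vartheta'+o(1)}$ and $\log n=O(\log\sigma)$. Let $\kappa_{\rm non}$ be the infimum of $\kappa(T)$ over the nonoverlapping $\delta$-decompositions and the coarse spaces of dimension at most $qN$. Let $\kappa_{\rm ov}$ be the infimum over the same coarse spaces for $B_i=\Lambda_i^\delta$. The following hold with probability tending to one.
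\begin{itemize}
\item[\rm(i)] If $\vartheta<4/3$, then both $\log\kappa_{\rm non}$ and $\log\kappa_{\rm ov}$ equal $\sigma^{1-3\vartheta/4+o(1)}$.
\item[\rm(ii)] If $\vartheta>4/3$, then $H/(q\xi(\sigma))\lesssim\kappa_{\rm non}\lesssim H/\xi(\sigma)$ and $\kappa_{\rm ov}\lesssim H/\delta$.
\end{itemize}
\end{cor}
\begin{proof}
(i) Let $\varepsilon>0$ be small. By \eqref{eq:43}, for large $\sigma$, Theorems \ref{thm:A}(i) and \ref{thm:B} apply with $s=\sigma^{3\vartheta/4-\varepsilon}$. Theorem \ref{thm:C} applies with $s=\sigma^{3\vartheta/4+\varepsilon}$, since $H/\delta\to\infty$. In each of these bounds the logarithm is $2\sigma/s+O(\log\sigma)$, and $\varepsilon$ is arbitrary.

(ii) We take $s=\sigma$ in Theorems \ref{thm:A} and \ref{thm:B}. The ratio $H/\xi(\sigma)$ grows like a positive power of $\sigma$, and so dominates $\log^an$.
\end{proof}

\section{Conclusions}

For independent log-normal values on hexagonal cells, both Schwarz methods are governed by the percolation length $\xi(\sigma)=\sigma^{4/3+o(1)}$. If the interfaces may move by this many cells, up to a logarithm, the factor $W_e$ of \cite{MBRX} is removed without enlarging the coarse space. When $H$ is at least a large multiple of $\xi(\sigma)\log^an$, the best nonoverlapping condition number with boundedly many coarse functions per subdomain has the exact order $H/\xi(\sigma)$. An overlap of the same width restores the bound $H/\delta$. For narrower layers, Corollary \ref{cor} gives the rate at which both methods deteriorate.

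The results concern the coarse space \eqref{eq:V0}, not the multiscale space of \cite{MBRX}, and we have not optimized the constants or the exponent $a$. The estimates of Section 3.1 hold for any coefficient satisfying Assumption \ref{asm}. Our verification of that assumption uses independence and the planar hexagonal geometry. It does not cover correlated fields, such as the one in the experiments of \cite{MBRX}, or three dimensions.

\end{document}
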